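\documentclass[a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{microtype}
\usepackage{enumitem}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}

\title[Sharp convergence of Adam for Lipschitz functions]{Sharp Local and Global Convergence of Adam for Lipschitz Objective Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study Adam on locally Lipschitz functions whose gradient, where it exists, satisfies $\|\nabla C(w)\|\le\mu\|w-w^*\|$ and $\langle\nabla C(w),w-w^*\rangle\ge\delta\|w-w^*\|^2$. We find the exact set of parameters that give local exponential convergence on this class, and the exact rate. We then prove that Adam, with no restart or line search, can be tuned to converge from every initial point, in every dimension, if and only if $\mu\le\sqrt2\,\delta$. Above this threshold we determine, for small steps, the worst-case radius of the convergence basin up to constants that depend only on the momentum parameters.
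\end{abstract}

\maketitle

\section{Introduction}

The Adam algorithm of Kingma and Ba \cite{KB} is a standard tool for training neural networks, although it may fail to converge \cite{RKK}. For a fixed $C^2$ objective function, Bock and Wei{\ss} \cite{BW} proved local exponential convergence. Dereich, Jentzen and Riekert \cite{DJR} obtained the optimal local rate, and global convergence for small steps on smooth coercive problems. Further stability and convergence results for Adam or RMSProp on smooth functions are in \cite{DBB,DGJR,DHSE,VSB}. For nonsmooth functions, \cite{XHLT} and \cite{L} give stationarity guarantees that are asymptotic or have polynomial rates.

Exponential convergence without differentiability was proved by Ferrera and G\'omez Gil \cite{FG}. They consider locally Lipschitz functions $C:\R^N\to\R$ such that
\begin{equation}\label{class}
\|\nabla C(w)\|\le\mu\|w-w^*\|,\qquad
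\langle\nabla C(w),w-w^*\rangle\ge\delta\|w-w^*\|^2
\end{equation}
at every point of an open ball $B(w^*,R)$ where $C$ is differentiable. Their local result \cite[Theorem 2.11]{FG} requires the parameters of Definition \ref{adam} below to satisfy the equality $\alpha(1-\beta_1)/\sqrt\varepsilon=\delta/(2\mu^2)$, with $\beta_1\le1/5$. Their global result \cite[Theorem 4.1]{FG} treats initial points in the ball. It assumes in addition a global Lipschitz bound and a quadratic upper estimate for $C$, and it concerns a two-stage procedure: the step sizes are first computed from the current gradient, and then the algorithm is restarted with new parameters.

Our purpose is to find out when Adam itself converges under \eqref{class} alone. Put $\kappa=\mu/\delta$. In Section \ref{sec:local} we show that, for $N\ge2$, local exponential convergence holds on the whole class exactly when
\begin{equation}\label{threshold}
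\frac{\alpha}{\sqrt\varepsilon}<\frac{2\delta(1-\beta_1^2)}{(1+\beta_1)^2\mu^2-4\beta_1\delta^2},
\end{equation}
and we compute the worst-case rate. In Section \ref{sec:basin} we obtain convergence from the whole ball in a single stage, for all $\beta_1,\beta_2$ and without the additional assumptions of \cite{FG}. The main results are in Section \ref{sec:global}, where $R=\infty$. Theorem \ref{main} says that Adam can be made globally convergent on the class, in all dimensions, if and only if $\kappa\le\sqrt2$. Theorem \ref{radius} says that for $\kappa>\sqrt2$ and small steps the worst-case radius of the basin has order
\begin{equation}\label{Rstar}
R_*=\frac{\sqrt\varepsilon}{\delta}\Bigl(\frac{\kappa}{\kappa^2-2}\Bigr)^{3/2}.
\end{equation}

The inequalities \eqref{class} are known as the upper error bound and the restricted secant inequality. Guille-Escuret, Goujaud, Ibrahim and Mitliagkas \cite{GGIM} proved that gradient descent, which converges globally for every $\kappa$, is optimal under them. They also computed the worst-case rate of the heavy ball method numerically. Analytic convergence regions for that method under a single quadratic constraint are in \cite{XCHZ,UPS}. Our local analysis uses the quadratic constraint technique of those papers and of \cite{LRP,ZBLG}, the elliptic convergence regions described in \cite{ASMLG}, and the view of Adam as a perturbed momentum method taken in \cite{DJR}. The global analysis rests on a different Lyapunov function, of cubic growth.

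We now fix the notation. We take $w^*=0$ and $0<\delta<\mu$; the case $\delta=\mu$ is covered by enlarging $\mu$. The norm is euclidean. For $0<R\le\infty$, let $\F_R$ be the class of locally Lipschitz functions satisfying \eqref{class} on $B(0,R)$. Put
\[
\GG(w)=\{g\in\R^N:\ \|g\|\le\mu\|w\|,\ \langle g,w\rangle\ge\delta\|w\|^2\},
\]
and let $\GG^\circ(w)$ be the set defined by the strict inequalities. Clarke's generalized gradient $\partial C(w)$ is the convex hull of the limits of gradients at points tending to $w$ (see \cite{C}). Since $\GG$ has closed graph and convex values, $\partial C(w)\subset\GG(w)$ whenever $C\in\F_R$ and $\|w\|<R$.

\begin{definition}[Adam]\label{adam}
Let $\alpha,\varepsilon>0$ and $\beta_1,\beta_2\in[0,1)$, and put $\alpha_n=\alpha\sqrt{1-\beta_2^{n+1}}/(1-\beta_1^{n+1})$. An \emph{orbit} is a sequence satisfying
\begin{equation}\label{rec}
\begin{split}
m_{n+1}&=\beta_1m_n+(1-\beta_1)g_n,\\
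v_{n+1}&=\beta_2v_n+(1-\beta_2)g_n^2,\\
w_{n+1}&=w_n-\alpha_n\frac{m_{n+1}}{\sqrt{v_{n+1}+\varepsilon}},
\end{split}
\end{equation}
where $g_n$ is any element of $\partial C(w_n)$ and the operations act on each coordinate. Unless stated otherwise, $m_0=v_0=0$.
\end{definition}

This is the form of the algorithm used in \cite{BW,FG}. Our positive results hold for every selection of $g_n$. Our counterexamples are smooth near the iterates involved, so they do not depend on the selection either.

\section{Local Convergence}\label{sec:local}

In this section we write $\beta=\beta_1$ and
\[
a=\frac{\alpha}{\sqrt\varepsilon},\qquad \gamma=a(1-\beta),\qquad \lambda=\delta+i\sqrt{\mu^2-\delta^2}.
\]
Let $z=\rho e^{i\varphi}$ be a root of largest modulus of
\begin{equation}\label{char}
z^2-(1+\beta-\gamma\lambda)z+\beta=0 .
\end{equation}
The number $\rho$ will be the rate of convergence throughout the paper. The sum of the roots is not real, so $z\ne0$. From $z+\beta/z=1+\beta-\gamma\lambda$ we get
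\begin{equation}\label{ellipse}
(\rho+\beta/\rho)\cos\varphi=1+\beta-\gamma\delta,\qquad
(\rho-\beta/\rho)\sin\varphi=-\gamma\sqrt{\mu^2-\delta^2}.
\end{equation}
As the product of the roots is $\beta$, it follows that $\rho^2>\beta$ and $z\notin\R$.

\begin{lemma}\label{rho}
We have $\rho<1$ if and only if \eqref{threshold} holds. In particular, $\rho<1$ if $a\le(1-\beta)\delta/\mu^2$.
\end{lemma}

\begin{proof}
The function
\[
t\longmapsto\frac{(1+\beta-\gamma\delta)^2}{(t+\beta/t)^2}+\frac{\gamma^2(\mu^2-\delta^2)}{(t-\beta/t)^2}
\]
is strictly decreasing on $(\sqrt\beta,\infty)$ and equals $1$ at $\rho$. Hence $\rho<1$ exactly when its value at $1$ is less than $1$, that is, when
\[
\gamma\bigl((1+\beta)^2\mu^2-4\beta\delta^2\bigr)<2\delta(1+\beta)(1-\beta)^2 .
\]
This is \eqref{threshold}, whose right side exceeds $(1-\beta)\delta/\mu^2$.
\end{proof}

Near the origin and for large $n$, a step of Adam is close to the step
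\begin{equation}\label{frozen}
m'=\beta m+(1-\beta)g,\qquad w'=w-am'.
\end{equation}
To measure it we set
\[
\sigma=\frac{4\beta\rho\cos\varphi}{\rho^2+\beta},\qquad
H(w,p)=\|w\|^2-\sigma\langle w,p\rangle+\beta\|p\|^2,
\]
and $\nn{(w,m)}=H(w,w+am)^{1/2}$. If $\beta>0$ then $\sigma^2<4\beta$ and this is a norm. If $\beta=0$ it equals $\|w\|$. In both cases it is comparable to $\|w\|+\beta\|m\|$, with constants independent of $N$.

\begin{proposition}\label{contract}
If $g\in\GG(w)$, the step \eqref{frozen} satisfies $\nn{(w',m')}\le\rho\,\nn{(w,m)}$.
\end{proposition}

\begin{proof}
Put $p=w+am$. Then $w'=(1+\beta)w-\beta p-\gamma g$ and $w'+am'=w$, so we must prove that $H(w',w)\le\rho^2H(w,p)$. Let $D=|1+\beta-\sigma-\gamma\lambda|$. By \eqref{ellipse},
\[
D^2=\sigma^2-4\beta\cos^2\varphi+(\rho-\beta/\rho)^2 .
\]
Comparing coefficients, we obtain the following identity for any three vectors:
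\begin{multline*}
(\rho^2-\beta)\bigl[H(w',w)-\rho^2H(w,p)\bigr]\\
=\rho^2\bigl(\|w'-\sigma w+\beta p\|^2-D^2\|w\|^2\bigr)
-\beta\|w'-2\rho\cos\varphi\;w+\rho^2p\|^2 .
\end{multline*}
In our case $w'-\sigma w+\beta p=cw-\gamma g$ with $c=1+\beta-\sigma>0$, and
\[
\|cw-\gamma g\|^2\le(c^2-2c\gamma\delta+\gamma^2\mu^2)\|w\|^2=D^2\|w\|^2 .
\]
Thus the right side of the identity is not positive.
\end{proof}

The difference between \eqref{rec} and \eqref{frozen} turns out to be summable, so it does not affect the rate.

\begin{theorem}\label{local}
Assume \eqref{threshold}. There exist $K,r>0$, depending only on $\delta,\mu,R$ and the parameters, with the following property. Let $C\in\F_R$, and run Adam from any step $n_0$ and any state with $v_{n_0}\ge0$ and $\|w_{n_0}\|+\|m_{n_0}\|+\|v_{n_0}\|<r$. Then
\[
\|w_n\|+\|m_n\|\le K\rho^{\,n-n_0}\bigl(\|w_{n_0}\|+\|m_{n_0}\|\bigr)\qquad(n\ge n_0),
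\]
and $v_n\to0$ exponentially.
\end{theorem}

\begin{proof}
Let $E_n=\nn{(w_n,m_n)}$. The pair $(w_{n+1},m_{n+1})$ differs from the result of \eqref{frozen} by $(e_n,0)$, where
\[
\|e_n\|\le\Bigl(\frac{|\alpha_n-\alpha|}{\sqrt\varepsilon}+\frac{a\|v_{n+1}\|}{2\varepsilon}\Bigr)\|m_{n+1}\|.
\]
By Proposition \ref{contract} there is $K_1$ such that, whenever $\|w_n\|<R$,
\begin{equation}\label{pert}
\|m_{n+1}\|\le K_1E_n,\qquad
E_{n+1}\le\rho\bigl(1+K_1|\alpha_n-\alpha|+K_1\|v_{n+1}\|\bigr)E_n .
\end{equation}
The number $K_2=\exp\bigl(K_1+K_1\sum_{k\ge0}|\alpha_k-\alpha|\bigr)$ is finite. Suppose that $E_k\le K_2\rho^{k-n_0}E_{n_0}$ for $n_0\le k\le n$. If $r$ is small enough, independently of $n$ and $n_0$, then the corresponding $w_k$ lie in $B(0,R)$ and
\[
\sum_{k=n_0}^n\|v_{k+1}\|\le\frac{\|v_{n_0}\|}{1-\beta_2}+\mu^2\sum_{k=n_0}^n\|w_k\|^2\le1 .
\]
Multiplying the inequalities \eqref{pert} gives the assumed bound for $k=n+1$. By induction it holds for all $k$, which proves the estimate for $w_n$ and $m_n$. The assertion on $v_n$ follows from its recursion.
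\end{proof}

\begin{remark}
The parameters of \cite[Theorem 2.11]{FG} satisfy $a\le5\delta/(8\mu^2)<(1-\beta)\delta/\mu^2$, so they are included. As $\delta\to\mu$, condition \eqref{threshold} becomes $a(1-\beta)\mu<2+2\beta$, which is the condition of \cite{BW} for $C^2$ functions.
\end{remark}

To prove sharpness we need functions with prescribed gradients. The next lemma adapts the construction of \cite[Theorem 1]{GGIM} to infinitely many points.

\begin{lemma}\label{interp}
Let $B_1,B_2,\dots$ be pairwise disjoint closed balls with centers $p_k\neq0$, and let $g_k\in\GG^\circ(p_k)$. There is $C\in\F_\infty$ that is smooth near each $p_k$ and satisfies $\nabla C(p_k)=g_k$.
\end{lemma}

\begin{proof}
Let $\nu=(\delta+\mu)/2$ and
\[
C(w)=\frac\nu2\|w\|^2+\sum_k\chi_k(w)\langle g_k-\nu p_k,w-p_k\rangle .
\]
Here $\chi_k(w)=\psi\bigl(\eta_k\log(\|w-p_k\|/r_k)\bigr)$, where $\psi:\R\to[0,1]$ is smooth, $|\psi'|\le1$, $\psi=1$ on $(-\infty,-2]$ and $\psi=0$ on $[0,\infty)$, and $r_k$ is smaller than the radius of $B_k$. Thus $\chi_k=1$ near $p_k$ and $\|w-p_k\|\,\|\nabla\chi_k(w)\|\le\eta_k$.

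On the support of $\chi_k$, the gradient of $C$ is within $\nu r_k+\eta_k\|g_k-\nu p_k\|$ of the segment $[\nu p_k,g_k]$. This segment is a compact subset of $\GG^\circ(p_k)$, so for small $r_k$ and $\eta_k$ we have $\nabla C(w)\in\GG(w)$ there. Consequently every partial sum $\widetilde C$ is smooth and satisfies \eqref{class} everywhere. Hence
\begin{gather*}
|\widetilde C(w)-\widetilde C(w')|\le\mu\max\{\|w\|,\|w'\|\}\,\|w-w'\|,\\
\widetilde C(tw)-\widetilde C(w)\ge\tfrac\delta2(t^2-1)\|w\|^2\qquad(t\ge1).
\end{gather*}
These inequalities pass to the pointwise limit $C$, and they imply $C\in\F_\infty$.
\end{proof}

A \emph{formal orbit} is a solution of \eqref{rec} with $m_0=v_0=0$ and arbitrary vectors $g_n\in\GG^\circ(w_n)$. By adding zero coordinates we may regard it as a formal orbit in any higher dimension. Each coordinate of $w_n-w_{n+1}$ depends on the corresponding coordinate $x$ of $g_n$ through a function
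\begin{equation}\label{control}
x\longmapsto\frac{c_0+c_1x}{\sqrt{c_2+c_3x^2}},\qquad c_1,c_2,c_3>0 .
\end{equation}
Such a function is constant on no interval, since its derivative vanishes at most once.

\begin{theorem}\label{sharp}
Let $N\ge2$ and let the parameters be arbitrary. There is $C\in\F_\infty$ for which no constants $K,r>0$ and $0<L<\min\{1,\rho\}$ make the estimate $\|w_n\|\le KL^n\|w_0\|$ true for all $n$ and all $\|w_0\|<r$. Thus neither the condition \eqref{threshold} nor the rate $\rho$ in Theorem \ref{local} can be improved.
\end{theorem}

\begin{proof}
We work in the first two coordinates, identified with $\mathbb C$. With $p=w+am$, put
\[
\Lambda(w,m)=\max\bigl\{|w-(\beta/z)p|,\ |w-(\beta/\bar z)p|\bigr\}.
\]
Since $z\notin\R$, this is comparable to $|w|+\beta|m|$. Both $\lambda w$ and $\bar\lambda w$ belong to $\GG(w)$. For $g=\lambda w$, the step \eqref{frozen} gives $w'-(\beta/z)w=z\bigl(w-(\beta/z)p\bigr)$. For $g=\bar\lambda w$ the same holds with $\bar z$. Therefore one of these two choices gives $\Lambda(w',m')\ge\rho\Lambda(w,m)$.

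Given $w_0\ne0$, we build a formal orbit by taking $g_n\in\GG^\circ(w_n)$ within $|w_n|/(n+1)$ of that choice. These vectors form a nonempty open set, so by \eqref{control} we can also arrange that $w_{n+1}\notin\{0,w_0,\dots,w_n\}$. We claim that
\begin{equation}\label{slow}
\limsup_n|w_n|^{1/n}\ge\min\{1,\rho\}.
\end{equation}
This is clear unless $w_n\to0$. In that case $v_n\to0$, and the positive numbers $\Lambda_n=\Lambda(w_n,m_n)$ satisfy $\Lambda_{n+1}\ge(\rho-o(1))\Lambda_n$. Moreover $|m_n|=O(|w_n-w_{n-1}|)$, so $\Lambda_n=O(|w_n|+|w_{n-1}|)$. The claim follows.

Let $L_j$ increase strictly to $\min\{1,\rho\}$, and let $r_1=1$. Given $r_j$, take such a formal orbit with $0<j|w_0|<r_j$. By \eqref{slow} there is a first $n$ with $|w_n|>jL_j^n|w_0|$. Record the pairs $(w_k,g_k)$ with $k<n$; they satisfy $0<|w_k|<r_j$. Then choose $r_{j+1}\le r_j/2$ smaller than all these $|w_k|$. The recorded points are distinct and accumulate only at $0$. Lemma \ref{interp} gives a single function for which all these finite sequences are initial parts of orbits.
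\end{proof}

\section{Entering the Convergence Basin}\label{sec:basin}

If $w_n\to0$, then $m_n,v_n\to0$ too, and under \eqref{threshold} Theorem \ref{local} gives $\|w_n\|=O(\rho^n)$. It remains to decide when the iterates tend to $0$. We begin with the situation of \cite[Theorem 4.1]{FG}, where $w_0$ lies in a given ball.

\begin{theorem}\label{ball}
Let $C\in\F_R$ with $R<\infty$, let $\beta_1,\beta_2\in[0,1)$, and assume that
\[
\varepsilon\ge\frac{4\mu^3R^2}{\delta},\qquad
\frac{\alpha}{\sqrt\varepsilon}\le\frac{(1-\beta_1)\delta}{12\mu^2}.
\]
Then $\rho<1$, and for every $w_0\in B(0,R)$ the sequence $\|w_n\|$ is nonincreasing and is $O(\rho^n)$.
\end{theorem}

\begin{proof}
Lemma \ref{rho} gives $\rho<1$. With $a=\alpha/\sqrt\varepsilon$, write $w_{n+1}=w_n-a_nD_n\hat m_n$, where $a_n=a\sqrt{1-\beta_2^{n+1}}$, $D_n=(1+v_{n+1}/\varepsilon)^{-1/2}$ and
\[
\hat m_n=\sum_{k=0}^n\pi_kg_{n-k},\qquad \pi_k=\frac{(1-\beta_1)\beta_1^k}{1-\beta_1^{n+1}} .
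\]
Let $s=2a\mu$ and $q=1/(1-s)$. Assume that $\|w_{j+1}\|\le\|w_j\|$ and $\|w_{j+1}-w_j\|\le s\|w_j\|$ for $j<n$. Then $\|w_n\|\le\|w_{n-k}\|\le q^k\|w_n\|$ and $\|w_{n-k}-w_n\|\le(q^k-1)\|w_n\|$. Hence
\[
\langle g_{n-k},w_n\rangle\ge\bigl(\delta-\mu(q^{2k}-1)\bigr)\|w_n\|^2 .
\]
Truncating a geometric distribution does not increase the mean of an increasing sequence. Since $q^2\le1/(1-2s)$, this gives
\[
\sum_{k=0}^n\pi_kq^{2k}\le\frac{1-\beta_1}{1-\beta_1q^2}\le1+\frac{2s}{1-\beta_1-2s}\le1+\frac{\delta}{2\mu}.
\]
Thus $\langle\hat m_n,w_n\rangle\ge\frac\delta2\|w_n\|^2$ and $\|\hat m_n\|\le2\mu\|w_n\|$. The coordinates of $v_{n+1}$ are at most $\mu^2R^2$, so those of $D_n$ lie in $[1-\delta/(8\mu),1]$. It follows that $\langle D_n\hat m_n,w_n\rangle\ge\frac\delta4\|w_n\|^2$, that $\|w_{n+1}-w_n\|\le s\|w_n\|$, and that
\[
\|w_{n+1}\|^2\le\bigl(1-\tfrac12a_n\delta+4a_n^2\mu^2\bigr)\|w_n\|^2\le\bigl(1-\tfrac16a_n\delta\bigr)\|w_n\|^2 .
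\]
This completes the induction. As $a_n\ge a_0>0$, we get $w_n\to0$, and Theorem \ref{local} applies.
\end{proof}

In this proof $v_n$ is small compared with $\varepsilon$. For fixed parameters and distant initial points this is no longer so, and the coordinates may be rescaled by very different factors. We shall construct a Lyapunov function one coordinate at a time.

For the rest of the section we assume $\beta_1\le\beta_2$, and we put $b_j=\beta_j/(1-\beta_j)$. Let $(g_n)$ be an arbitrary real sequence, let $m_n,v_n$ be given by \eqref{rec} with $m_0=v_0=0$, and let
\begin{equation}\label{scalar}
y_{n+1}=y_n-h_n\frac{m_{n+1}}{\sqrt{1+v_{n+1}}},\qquad h_n>0 .
\end{equation}
Logarithmic bounds for sums of squared updates are familiar, see \cite{DBB}. We need a one-step version whose leading constant is exactly $1$.

\begin{lemma}\label{memory}
We have $m_n^2\le v_n/(1-\beta_2)$. Moreover, there are numbers $\ell_n$ with $0\le\ell_n\le b_2\log(1+v_n)$ such that
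\[
\frac{1+m_{n+1}^2}{1+v_{n+1}}\le1+\ell_{n+1}-\ell_n .
\]
\end{lemma}

\begin{proof}
Define $q_0=p_0=0$ and
\[
q_{n+1}=\beta_1q_n+(1-\beta_1)g_n^2,\qquad p_{n+1}=\beta_1p_n+(1-\beta_1)v_{n+1}.
\]
Convexity gives $m_n^2\le q_n$, and $\beta_1\le\beta_2$ gives $q_n\le v_n/(1-\beta_2)$. Since convolutions commute, we also have $p_{n+1}=\beta_2p_n+(1-\beta_2)q_{n+1}$. With $\Delta=p_{n+1}-p_n$, the two recursions for $p$ read
\[
v_{n+1}=p_{n+1}+b_1\Delta,\qquad q_{n+1}=p_{n+1}+b_2\Delta .
\]
Whatever the sign of $\Delta$, we obtain
\[
\frac{1+q_{n+1}}{1+v_{n+1}}-1=\frac{(b_2-b_1)\Delta}{1+p_{n+1}+b_1\Delta}
\le\frac{(b_2-b_1)\Delta}{1+p_{n+1}}\le(b_2-b_1)\log\frac{1+p_{n+1}}{1+p_n}.
\]
Take $\ell_n=(b_2-b_1)\log(1+p_n)$. Its upper bound follows from $b_2v_n=b_1q_n+(b_2-b_1)p_n$ and the concavity of the logarithm.
\end{proof}

The main term of the Lyapunov function is
\[
\Phi(y)=\tfrac13|y|^3+\tfrac3{28}|y|^{7/3}+2y^2 .
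\]
The cubic term produces the threshold $\sqrt2$. The term of order $7/3$ will allow us to treat the threshold itself and the values just above it.

\begin{lemma}\label{Q}
For $y,u\in\R$ and $s\ge1$, let
\[
Q=\frac{y^2}{2}\Bigl(1+u^2+\frac1{s^2}\Bigr)+u^2s^2+s^2-1-4usy+u\Phi'(y),
\]
and let $\omega(y)=\min\{y^2,|y|^{4/3}\}$. Then
\[
u^2s\le2Q,\qquad u^2|y|\le2Q,\qquad uy\log s\le16Q,\qquad \omega(y)\le16Q .
\]
\end{lemma}

\begin{proof}
Changing the signs of both $y$ and $u$, we may assume $y\ge0$. Put $t=s-1$. Then $Q=Q_0+\frac14uy^{4/3}$, where
\begin{align}
Q_0&=\frac{(1+u)^2}2y^2+\frac{y^2}{2s^2}+u^2s^2+(s^2-1)-4uyt\label{Q1}\\
&=\frac{(1+u)^2}2(y-t)^2+(1-u)^2t\Bigl(\frac t2+y\Bigr)+\frac{y^2}{2s^2}+u^2(2t+1)+2t .\label{Q2}
\end{align}
By \eqref{Q2}, $u^2s\le Q_0$. If $u\ge0$, then \eqref{Q2} and $y\le t+\frac12+\frac12(y-t)^2$ also give $u^2y\le Q_0$.

Suppose that $u=-r<0$. All the terms in \eqref{Q1} are then nonnegative. From
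\[
ry\le\frac{y^2}{2s^2}+\frac{r^2s^2}2,\qquad r(r-1)y\le\frac{r^2}2+\frac{(1-r)^2}2y^2
\]
we get $r^2y\le Q_0$ and $rys=ry+ryt\le Q_0$. If $r\le2$, then
\[
r^3y^4=2r\,\frac{y^2}{2s^2}\,(rys)^2\le4Q_0^3 .
\]
If $r\ge2$, then $ry^2\le2(r-1)^2y^2\le4Q_0$, and again $r^3y^4=(ry^2)(ry)^2\le4Q_0^3$. So $ry^{4/3}\le2Q_0$.

We conclude that, for either sign of $u$,
\[
Q_0\le2Q,\qquad |u|y^{4/3}\le4Q .
\]
The first two assertions follow. For the third we may assume $u>0$. If $t\le2y$, then $\log s\le3t^{1/3}\le4y^{1/3}$, so $uy\log s\le16Q$. If $t>2y$, then $uy\log s\le ut^2/2\le2u(t-y)^2\le Q_0$ by \eqref{Q2}. Finally, if $|u|\ge\frac12$ then $y^{4/3}\le8Q$, and if $|u|<\frac12$ then $Q_0\ge\frac18(y-t)^2+\frac14ty\ge\frac18y^2$.
\end{proof}

The memory of the algorithm is accounted for by the correction
\[
S_n=b_1m_n^2+b_2v_n-4b_1y_nm_n-\tfrac12\ell_ny_n^2 .
\]

\begin{lemma}\label{diss}
We have $S_n\ge-6b_2\Phi(y_n)$ for every $n$. If $h_n\le(1-\beta_2)/80$, then
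\[
\frac{\Phi(y_{n+1})-\Phi(y_n)}{h_n}+S_{n+1}-S_n\le2(g_n-y_n)^2-y_n^2-\frac{\omega(y_n)}{32}.
\]
\end{lemma}

\begin{proof}
With $t=\sqrt{1+v_n}-1\le v_n$ we have
\[
\tfrac12\ell_ny_n^2\le b_2y_n^2\log(1+t)\le3b_2y_n^2t^{1/3}\le b_2(2|y_n|^3+v_n).
\]
Also $m_n^2-4y_nm_n\ge-4y_n^2$. Hence $S_n\ge-b_2(4y_n^2+2|y_n|^3)\ge-6b_2\Phi(y_n)$.

Now write $y,g,h$ for $y_n,g_n,h_n$, and $m,v$ for $m_{n+1},v_{n+1}$. Put $s=\sqrt{1+v}$ and $u=m/s$, so that $y_{n+1}=y-hu$. By Lemma \ref{memory}, $h|u|\le\frac13$. Since $\Phi''(x)\le3|x|+5$, Taylor's formula gives
\[
\frac{\Phi(y_{n+1})-\Phi(y)}h\le-u\Phi'(y)+\frac h2u^2(3|y|+6).
\]
For the four terms of $S_{n+1}-S_n$, the recursions and Lemma \ref{memory} give
\begin{align*}
b_1(m^2-m_n^2)&\le g^2-m^2,\\
b_2(v-v_n)&=g^2-v,\\
-4b_1(y_{n+1}m-ym_n)&=-4y(g-m)+4b_1hu^2s,\\
-\tfrac12(\ell_{n+1}y_{n+1}^2-\ell_ny^2)&\le\tfrac12y^2(1-u^2-s^{-2})+2b_2h\max\{uy,0\}\log s .
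\end{align*}
We add these five relations. On the right side, the terms without $h$ sum to $2(g-y)^2-y^2-Q$. By Lemma \ref{Q}, the remaining terms sum to at most
\[
h(9+8b_1+32b_2)Q\le\frac{40h}{1-\beta_2}\,Q\le\frac Q2 ,
\]
and $Q/2\ge\omega(y)/32$.
\end{proof}

We return to an orbit of Adam for a function $C\in\F_\infty$. Put
\[
y_n=\frac{2\delta w_n}{\sqrt\varepsilon},\qquad h_n=\frac{2\delta\alpha_n}{\sqrt\varepsilon},\qquad \theta=\frac{\kappa^2}2-1 .
\]
Each coordinate $y_{n,i}$ follows \eqref{scalar} with input $g_{n,i}/\sqrt\varepsilon$. Let $S_{n,i}$ be the corresponding correction, and define
\[
P_n=\sum_i\Phi(y_{n,i}),\qquad W_n=\frac{P_n}{h_n}+\sum_iS_{n,i},\qquad Z_n=\frac{W_n}{(1-\beta_1^{n+1})^2}.
\]

\begin{proposition}\label{lyap}
If $h_n\le(1-\beta_2)/80$, then $Z_n\ge P_n/(2h_n)$. If in addition $64\,\theta y_{n,i}^2\le\omega(y_{n,i})$ for every $i$, then
\[
Z_{n+1}\le Z_n-\frac1{64}\sum_i\omega(y_{n,i}).
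\]
\end{proposition}

\begin{proof}
Let $W'=P_{n+1}/h_n+\sum_iS_{n+1,i}$. Since $6b_2h_n\le\frac12$, Lemma \ref{diss} gives $W_n\ge P_n/(2h_n)$ and $W'\ge P_{n+1}/(2h_n)$. The first assertion follows.

As $g_n\in\GG(w_n)$, we have $\|g_n-2\delta w_n\|^2\le\mu^2\|w_n\|^2$, that is,
\begin{equation}\label{supply}
2\|g_n/\sqrt\varepsilon-y_n\|^2-\|y_n\|^2\le\theta\|y_n\|^2 .
\end{equation}
Summing Lemma \ref{diss} over the coordinates, we get $W'\le W_n-\frac1{64}\sum_i\omega(y_{n,i})$.

Finally, $\tau=(1-\beta_1^{n+2})/(1-\beta_1^{n+1})$ satisfies $\tau\ge\max\{1,h_n/h_{n+1}\}$. Hence
\[
W_{n+1}\le W'+(\tau-1)\frac{P_{n+1}}{h_n}\le(2\tau-1)W'\le\tau^2W' .
\]
Thus $Z_{n+1}\le W'/(1-\beta_1^{n+1})^2$, which gives the second assertion.
\end{proof}

\section{Global Convergence}\label{sec:global}

Proposition \ref{lyap} provides the positive half of our main results. For the negative half we construct orbits that never leave a small neighborhood of their initial point. That periodic gradients can bias the normalized update is the idea behind the online counterexample of \cite{RKK}. Here all the gradients have to come from one function in $\F_\infty$.

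Fix $\beta_1,\beta_2\in[0,1)$. A \emph{pattern} at $\bar w\ne0$ is a periodic sequence in $\GG^\circ(\bar w)$ none of whose terms has a zero coordinate. If we use it as $(g_n)$ in \eqref{rec}, then $(m_n,v_n)$ approaches a periodic sequence geometrically fast. The \emph{drift} of the pattern at $\varepsilon_0\ge0$ is the mean of $m_n/\sqrt{v_n+\varepsilon_0}$ over a period of this limit sequence. We call $(\bar w,\varepsilon_0)$ a \emph{trap} if $0$ is interior to the convex hull of the drifts at $\varepsilon_0$ of finitely many patterns at $\bar w$.

\begin{lemma}\label{trap}
Let $(\bar w,\varepsilon_0)$ be a trap. There is $\tau>0$ such that, for all $\alpha,\varepsilon>0$ with $\alpha<\tau$ and $|\varepsilon-\varepsilon_0|<\tau$, some $C\in\F_\infty$ has its orbit from $w_0=\bar w$ contained in $B(\bar w,\|\bar w\|/2)$. The same holds in every higher dimension.
\end{lemma}

\begin{proof}
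Let $d^1,\dots,d^J$ be the drifts. There is $c>0$ such that $\max_j\langle d^j,e\rangle\ge2c\|e\|$ for all $e$. We divide time into blocks of length $T$. In each block we select one pattern and use vectors $g_n$ within a small distance $\eta$ of its terms.

The states $(m_n,v_n)$ then stay in a fixed compact set, and for $n\ge1$ the coordinates of $v_n$ are bounded away from $0$. On this range $m/\sqrt{v+\varepsilon}$ is bounded and Lipschitz in $(m,v,\varepsilon)$ for $\varepsilon\ge0$. In particular $\|w_{n+1}-w_n\|\le M\alpha$ for a constant $M$. The influence of the state at the start of a block decays geometrically, and $\sum_n|\alpha_n/\alpha-1|<\infty$. Hence we can fix $T$ large and $\eta,\tau$ small so that every block with pattern $j$ satisfies
\[
w_{(k+1)T}=w_{kT}-\alpha T(d^j+e_k),\qquad\|e_k\|\le c .
\]
Let $D_k=\|w_{kT}-\bar w\|$, and select $j$ with $\langle d^j,w_{kT}-\bar w\rangle\ge2cD_k$. Then
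\[
D_{k+1}^2\le D_k^2-2c\alpha TD_k+(\alpha TM)^2 .
\]
So $D_{k+1}\le D_k$ whenever $D_k\ge\alpha TM^2/(2c)$. Therefore all iterates lie within $\alpha T\bigl(M^2/(2c)+2M\bigr)$ of $\bar w$. After decreasing $\eta$ and $\tau$, they lie in $B(\bar w,\|\bar w\|/2)$ and $g_n\in\GG^\circ(w_n)$ for all $n$. This holds however the perturbations of size at most $\eta$ are chosen.

We use these perturbations to separate the iterates. Fix $\alpha$ and $\varepsilon$. When the first coordinate of $g_n$ runs through its allowed interval, $w_{n+1}$ traces a segment. By \eqref{control}, compactness and $\inf_n\alpha_n>0$, its length is at least some $d_0>0$ that does not depend on $n$ or on the previous choices. Suppose that $w_0,\dots,w_n$ are the centers of pairwise disjoint closed balls of diameter less than $d_0$. These balls cannot cover the segment, because it is connected. So we can choose $w_{n+1}$ outside them, and surround it by a new small ball. Lemma \ref{interp} turns the resulting formal orbit into an orbit, in the given dimension or in any higher one.
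\end{proof}

\begin{lemma}\label{patterns}
Let $\kappa>\sqrt2$, $\vartheta=\min\{\theta,1\}$ and $\mathbf 1=(1,\dots,1)\in\R^N$. The pair $(\mathbf 1/(2\delta),\varepsilon_0)$ is a trap in each of the following cases:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $N=2k+1$, $\kappa^2k>N$ and $\varepsilon_0=0$;
\item $\beta_1\le\beta_2$, $\beta_2>0$, $N=2$ and $\varepsilon_0=0$;
\item $\beta_1\le\beta_2$, $\beta_2>0$, $N=4$ and $\varepsilon_0=\beta_2\vartheta^3/6400$.
\end{enumerate}
Moreover, there is an absolute constant $\kappa_0$ such that
\begin{enumerate}[label=\textup{(\alph*)},start=4]
\item if $\kappa\ge\kappa_0$, $N=2$ and $\bar w=\frac{6}{\mu\sqrt\kappa}(1,2)$, then $(\bar w,1)$ is a trap.
\end{enumerate}
\end{lemma}

\begin{proof}
For $\bar w=\mathbf 1/(2\delta)$, the condition $g\in\GG^\circ(\bar w)$ reads
\begin{equation}\label{diag}
\sum_ig_i>\frac N2,\qquad\sum_ig_i^2<(1+\theta)\frac N2 .
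\end{equation}
It suffices to find a pattern whose drift $d$ has coordinates of both signs and a negative sum. Indeed, the permutations $\pi d$ of $d$ are drifts too, and so is a positive multiple of $\mathbf 1$. Let $e\ne0$. If $\sum_ie_i>0$, then $\langle\mathbf 1,e\rangle>0$. If $\sum_ie_i<0$, the numbers $\langle\pi d,e\rangle$ have positive mean. If $\sum_ie_i=0$, they have mean zero and are not all equal. In every case one of the drifts has positive product with $e$, so $0$ is interior to their convex hull.

(a) Take a constant pattern with $k$ coordinates slightly larger than $N/(2k)$ and $k+1$ small negative coordinates. It satisfies \eqref{diag}, and its drift is its vector of signs, whose sum is $-1$.

For (b) and (c), consider a coordinate that alternates between the values $G(1\pm\eta)$, with $G>0$ and $0<\eta<1$. Let $A_j=(1-\beta_j)/(1+\beta_j)$. The limit values of the moments are $m=G(1\pm A_1\eta)$ and $v=G^2(1+\eta^2\pm2A_2\eta)$. So the drift of this coordinate is positive and at most
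\[
\frac12\sum_\pm\frac{1\pm A_1\eta}{\sqrt{1+\eta^2\pm2A_2\eta}}
\le\frac12\sum_\pm\frac{1\pm A_2\eta}{\sqrt{(1\pm A_2\eta)^2+(1-A_2^2)\eta^2}}
\le\Bigl(1+\frac{\beta_2\eta^2}4\Bigr)^{-1/2},
\]
because $A_1\ge A_2$ and $1-A_2^2\ge\beta_2$. A constant coordinate $-t<0$ has drift $-(1+\varepsilon_0/t^2)^{-1/2}$. The sum of these two drifts is negative if
\begin{equation}\label{neg}
\varepsilon_0<\beta_2\eta^2t^2/4 .
\end{equation}

(b) Use the pattern $(G(1\pm\eta),-t)$ with $\eta=t=\vartheta/20$ and $G=1+3t$. The sum of the coordinates is at least $1+t-3t^2>1$. The sum of their squares is at most $(1+5t)^2+t^2<1+\theta$. So \eqref{diag} and \eqref{neg} hold.

(c) Use the pattern $(G(1\pm\eta),G(1\mp\eta),-t,-t)$ with $\eta=\sqrt\vartheta/2$, $t=\vartheta/10$ and $G=1+2t$. The sum of the coordinates is $2+2t$. Half the sum of their squares is $G^2(1+\eta^2)+t^2\le1+0.81\vartheta$. The right side of \eqref{neg} equals $4\varepsilon_0$. So \eqref{diag} and \eqref{neg} hold again.

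(d) Put $t=2/\sqrt\kappa$, $e=(1,2)$ and $f=(2,-1)$, so that $\bar w=(3t/\mu)e$. A vector $xe+x'f$ belongs to $\GG^\circ(\bar w)$ when $x>\frac34t^3$ and $x^2+x'^2<9t^2$. Hence, for small $t$, the vectors
\[
t^3e+2tf,\qquad t^3e-tf,\qquad t^3e
\]
are constant patterns. Their drifts are obtained by applying $x/\sqrt{1+x^2}=x-x^3/2+O(x^5)$ to each coordinate. Up to $O(t^5)$ they are
\[
(4t-31t^3,\,-2t+6t^3),\qquad(-2t+5t^3,\,t+\tfrac32t^3),\qquad(t^3,\,2t^3).
\]
As $t\to0$, their images under the isomorphism $d\mapsto(\langle d,f\rangle/t,\langle d,e\rangle/t^3)$ tend to $(10,-19)$, $(-5,8)$ and $(0,5)$. These three vectors span the plane, and their combination with coefficients $5,10,3$ vanishes. Thus $0$ is interior to the limit triangle, and hence to the triangle of the drifts for small $t$.
\end{proof}

We shall also use a change of scale. If $C\in\F_\infty$ and $t>0$, then $t^2C(\cdot/t)\in\F_\infty$. If $(w_n)$ is an orbit for $C$ with parameters $(\alpha,\varepsilon)$, then $(tw_n)$ is an orbit for the new function with parameters $(t\alpha,t^2\varepsilon)$.

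\begin{theorem}\label{main}
Let $0<\delta<\mu$.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Assume that $\mu\le\sqrt2\,\delta$, that $0\le\beta_1\le\beta_2<1$, and that
\[
\frac{\alpha}{\sqrt\varepsilon}<\frac{1-\beta_2}{160\,\delta}.
\]
Then the number $\rho$ defined by \eqref{char} is less than $1$, and $\|w_n\|=O(\rho^n)$ for every $N$, every $C\in\F_\infty$ and every $w_0\in\R^N$.
\item Assume that $\mu>\sqrt2\,\delta$. There is $N_0$, depending only on $\mu/\delta$, with the following property. For every $N\ge N_0$ and every choice of $\alpha,\varepsilon,\beta_1,\beta_2$, there are $C\in\F_\infty$ and $w_0\ne0$ such that $\|w_n\|\ge\|w_0\|/2$ for all $n$. If $\beta_1\le\beta_2$ and $\beta_2>0$, this holds for every $N\ge2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $\delta/\mu^2\ge1/(2\delta)$, Lemma \ref{rho} gives $\rho<1$. We have $\theta\le0$, and $h_n\le(1-\beta_2)/80$ for all large $n$ because $\alpha_n\to\alpha$. For these $n$, Proposition \ref{lyap} shows that $Z_n$ is nonnegative and decreases by at least $\frac1{64}\sum_i\omega(y_{n,i})$ at each step. Hence $\sum_n\sum_i\omega(y_{n,i})<\infty$ and $w_n\to0$. Theorem \ref{local} gives the rate.

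(2) Take $N_0=2k+1$ with $k(\kappa^2-2)>1$ and use Lemma \ref{patterns}(a); for the last assertion use Lemma \ref{patterns}(b). In both cases $\varepsilon_0=0$, so Lemma \ref{trap} applies to the parameters $(\alpha/t,\varepsilon/t^2)$ when $t$ is large. A change of scale by $t$ finishes the proof.
\end{proof}

Above the threshold, the same tools give the size of the basin, both as $\kappa\downarrow\sqrt2$ and as $\kappa\to\infty$.

\begin{theorem}\label{radius}
Let $0\le\beta_1\le\beta_2<1$ with $\beta_2>0$. There are $c_1,c_2>0$, depending only on $\beta_1$ and $\beta_2$, such that the following holds for all $\varepsilon>0$ and $\mu>\sqrt2\,\delta$, with $R_*$ given by \eqref{Rstar}.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item If $\alpha/\sqrt\varepsilon\le(1-\beta_1)(1-\beta_2)\delta/(80\mu^2)$, then $\rho<1$, and $\|w_n\|=O(\rho^n)$ for every $N$, every $C\in\F_\infty$ and every $\|w_0\|<c_1R_*$.
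\item If $N\ge4$, then for every sufficiently small $\alpha$ there are $C\in\F_\infty$ and $w_0$ with $0<\|w_0\|\le c_2R_*$ such that $\|w_n\|\ge\|w_0\|/2$ for all $n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Note that $R_*=(\sqrt\varepsilon/\delta)\bigl(\kappa/(2\theta)\bigr)^{3/2}$.

(1) Lemma \ref{rho} gives $\rho<1$. If $\theta\ge1/64$, apply Theorem \ref{ball} with $R=\sqrt\varepsilon/(2\delta\kappa^{3/2})$. In this range $\kappa^2/\theta$ is bounded, so $R$ is at least an absolute constant times $R_*$.

Let $\theta<1/64$ and $Y=(64\theta)^{-3/2}>1$. Then $64\theta y^2\le\omega(y)$ for $|y|\le Y$. Since $\alpha_n\le\alpha/(1-\beta_1)$ and $\kappa^2>2$, we have $h_n\le(1-\beta_2)/80$ for all $n$. Put $B=2(1-\beta_1)^{-2}(1-\beta_2)^{-1/2}$ and assume that $\|y_0\|\le Y/(3\sqrt B)$. As $\Phi(y)/y^2$ increases with $|y|$,
\[
P_0\le\Phi(\|y_0\|)\le\frac{\Phi(Y)}{9B}\le\frac{Y^3}{3B}.
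\]
Suppose that $|y_{k,i}|\le Y$ for all $i$ and all $k<n$. By Proposition \ref{lyap}, and because $S_{0,i}=0$ and $h_n/h_0\le(1-\beta_2)^{-1/2}$,
\[
P_n\le2h_nZ_n\le2h_nZ_0\le BP_0\le Y^3/3 .
\]
So $|y_{n,i}|\le Y$ too. Therefore Proposition \ref{lyap} applies at every step, and we conclude as in Theorem \ref{main}. The assumption on $y_0$ says that $\|w_0\|\le\sqrt\varepsilon\,Y/(6\delta\sqrt B)$, and this bound is at least $c_1R_*$.

(2) We apply Lemma \ref{trap} with $\varepsilon_0$ in place of $\varepsilon$, and then change the scale by $\sqrt{\varepsilon/\varepsilon_0}$. If $\kappa\ge\kappa_0$, the trap of Lemma \ref{patterns}(d) gives
\[
\|w_0\|=\frac{6\sqrt{5\varepsilon}}{\delta\kappa^{3/2}}\le14R_* .
\]
If $\kappa<\kappa_0$, the trap of Lemma \ref{patterns}(c) gives
\[
\|w_0\|=\frac{80\sqrt\varepsilon}{\delta\sqrt{\beta_2}\,\vartheta^{3/2}}\le c_2R_* ,
\]
because $\theta/\vartheta$ is then bounded by an absolute constant.
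\end{proof}

The counterexamples concern the class as a whole. Particular functions with a larger ratio $\mu/\delta$ may still be covered by our argument.

\begin{example}
The function $C(w)=\|w\|_\infty^2$ is one of the motivations of \cite{FG}. In the plane it satisfies \eqref{class} with $\delta=1$ and $\mu=2$. Wherever it is differentiable,
\[
\|\nabla C(w)-2w\|^2=4\min\{w_1^2,w_2^2\}\le2\|w\|^2 ,
\]
and this bound passes to $\partial C(w)$. So \eqref{supply} holds with $\theta=0$, and Proposition \ref{lyap} uses nothing else about $C$. Consequently Adam converges exponentially from every point of the plane if $\beta_1\le\beta_2$ and $\alpha/\sqrt\varepsilon<(1-\beta_2)/160$.
\end{example}

Some questions remain. We do not claim that the step bound in Theorem \ref{main}(1) is optimal, and we have not decided global convergence for $\kappa\le\sqrt2$ when $\beta_1>\beta_2$. In dimensions $2$ and $3$ we have not determined the order of the radius as $\kappa\downarrow\sqrt2$, and none of our sharpness statements covers $N=1$.

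\end{document}
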